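# An Exact Simplicial Relaxation of Clustering for Arbitrary Collective Moves

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplicial relaxation of clustering is designed so that its local optima are the hard assignments that cannot be improved by moving one object. We extend this equivalence to simultaneous moves of any number $r$ of objects, and further to every family of moves that can be verified in polynomial time. The relaxation is an explicit function on a product of simplices. It is quadratic for graph clustering, it covers K-means and pairwise clustering, and the order of the cost of its gradient does not depend on $r$. Its local optima are exactly the stable hard assignments, and it also preserves the barriers between them. The scope of the result is optimal: a set of hard assignments is the set of local optima of an efficiently constructible quadratic relaxation if and only if it contains the global optima and has its membership problem in coNP. The construction enlarges the simplex of each object. On the original simplex we show that a quadratic objective cannot be exact for $r\ge2$, and we give a nonsmooth objective that is exact.

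**Keywords:** Clustering, Simplicial Relaxation, Local Search, Quadratic Programming, Energy Landscapes.

## 1. Introduction

Clustering asks for a division of objects into groups of similar objects. Since the usual objectives are hard to optimize globally, one settles for a partition that no permitted move can improve. The worth of such a guarantee depends on which moves are permitted. Two tightly linked vertices may both sit in the wrong community although neither gains by leaving alone. Likewise, no single reassignment need reveal that two clusters should be merged.

Mørup and Hansen proposed to replace the hard assignment of each object by a point of a simplex. Their main results (Theorems 6 and 7 of their paper) state that the local optima of this relaxation are the hard assignments that are stable under a change of one object. No temperature has to be annealed. We ask which stronger notions of stability have an exact relaxation of this kind, and how much of the discrete landscape it can retain. Our contributions are:

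i. For every objective and every efficiently verifiable family of moves, we give a relaxation to a product of simplices whose local optima are exactly the stable hard assignments (Theorem 6). The connected components of its superlevel sets are also those of the discrete problem (Theorem 7).

ii. We determine all notions of stability that admit an efficiently constructible exact quadratic relaxation (Theorem 8).

iii. On the original simplex, stability under moves of $r\ge2$ objects has in general no exact quadratic relaxation (Proposition 9). It does have an exact nonsmooth relaxation that contains no constants at all (Theorem 10).

## 2. Relaxations of clustering

Let $B$ be a symmetric integer $J\times J$ matrix and let $2\le K\le J$. Rational data are covered by scaling. A hard assignment is a binary $K\times J$ matrix $S$ with one unit entry in each column. Under these binary combinatorial (BC) constraints, graph clustering and pairwise clustering are the problems

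$$P^{\rm GC}_{\rm BC}:\ \max_S\ \operatorname{trace}[SBS^\top],\qquad P^{\rm PC}_{\rm BC}:\ \max_S\ \sum_k\frac{(SBS^\top)_{k,k}}{\nu_k}.$$

Here $\nu_k=\sum_js_{k,j}$, and an empty cluster contributes zero. The first problem includes modularity and Potts Hamiltonians. The second is K-means when $B$ is a Gram matrix. An assignment is *$r$-spin-stable* if no change of at most $r$ columns increases the objective. Lyu et al. (2026) study this hierarchy for K-means and give a discrete algorithm for $r=2$.

Mørup and Hansen treat $r=1$ by keeping these objectives and letting each column range over the simplex $\Delta^{K-1}$. For graph clustering they give $B$ a positive diagonal, which has to be small compared with the least positive gain of a move. Banerjee et al. (2026) make this range explicit for Ising problems and extend the one-flip equivalence to a class of regularizers.

For pairwise clustering the unmodified objective is not exact, even for $r=1$. Take the points $0,4,7$ and the clusters $\{0,4\},\{7\}$. Each point is strictly closest to its own centroid, so this is a strict local optimum of the relaxation. Yet moving the point $4$ lowers the sum of squares from $8$ to $9/2$. This is the known gap between Lloyd's and Hartigan's conditions (Telgarsky and Vattani, 2010; Li et al., 2025).

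Correspondences between local optima on a simplex and discrete structures also arise from the clique formulation of Motzkin and Straus (1965); see Bomze (1997) and Miri et al. (2026). Poor local optima have been removed by raising the degree of that formulation (Butenko et al., 2022). For Max-Cut they have been removed by assigning a variable to each subset that may be flipped (Lee et al., 2021). In these approaches, stronger stability is paid for in the degree or in the number of variables.

Our construction avoids both costs by using two known ideas. First, a quadratic function can encode a combinatorial search in its curvature at a degenerate vertex (Murty and Kabadi, 1987; Ahmadi and Zhang, 2022). Second, a component of weight zero lets an infinitesimal step test a distant candidate (Haeffele and Vidal, 2015). The task is to make one function test exactly the permitted moves at every hard assignment, without creating local optima anywhere else.

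## 3. Soft moves on the simplex

We write $\|\cdot\|$ for the sum of the absolute values of all entries and $\|\cdot\|_2$ for the Euclidean norm. We first say what a move is.

**Definition 1** *A* move system *has $n\ge2$ columns. Each column has between $1$ and $K$ labels and a nonempty finite set of arcs. Every arc has a tail label and a head label, and loops and parallel arcs are allowed. For an array $Y$ indexed by the arcs, $Y^-$ and $Y^+$ are obtained by adding up, in each column, the entries with the same tail and the same head, respectively.*

*A* hard assignment *selects one label in each column. A* move *selects one arc in each column, so that its binary array $Y$, read as a vector, satisfies a given integer system $AY=c$. It leads from $Y^-$ to $Y^+$. Given an integer-valued objective $f$, a hard assignment $X$ is* stable *if no move leads from $X$ to a $Z$ with $f(Z)>f(X)$.*

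An object is a column with $K$ labels and all $K^2$ arcs. A *bit column* has one label and two loops. It leaves the set of hard assignments unchanged and supplies each move with one auxiliary bit. Thus $r$-spin stability is described by $r$ bit columns and the single equation

$$\text{(number of selected arcs that are not loops)}+\text{(sum of the bits)}=r.\tag{1}$$

More generally, suppose that a circuit of NAND gates, with additional witness inputs, verifies that one may move from $X$ to $Z$. The entries of $X$ and $Z$ are linear in $Y$. For bits $z_1,z_2$, the equation

$$z_1+z_2+2z_3-z_4=2\tag{2}$$

has exactly one binary solution $(z_3,z_4)$, and in it $z_3=\operatorname{NAND}(z_1,z_2)$. Use one bit column for each witness input and two for each gate, and require the output to be $1$. This describes any neighborhood relation in NP by a move system of polynomial size.

**Definition 2** *An* extension *of $f$ is a $C^2$ function $G$ on the nonnegative arrays indexed by the labels that equals $f$ on hard assignments. Let $L\ge K$ bound the absolute values of the entries of $A$, and also those of $G$ and its first and second partial derivatives on $\{S\ge0:\|S\|\le n\}$. Put*

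$$\varepsilon=\frac1{400Ln},\qquad \mu=\frac{5L}{\varepsilon^4},\qquad \Lambda=5000(\mu n)^3 .$$

Every $f$ has an extension, for example its multilinear one. Sections 4 and 5 give extensions that are cheap to evaluate.

In the relaxation, each column distributes a unit of mass over its labels and two copies of its arcs. The mass $U$ rests at the labels. The mass $P$ lies on arcs and is counted at their tails, while the mass $Q$ lies on arcs and is counted at their heads. Set

$$\omega=(P,Q),\qquad Y=P+Q,\qquad W=P^-+Q^+,\qquad V=Y^+,\qquad S=U+W .$$

Then $S$ is an ordinary soft assignment, and $V$ records where the mass on the arcs is going. Let $t_j=\|y_j\|$ and $o_j=\|p_j\|$, and let $t$ and $o$ be their averages over the $n$ columns. For a vector $y$ let $N(y)=\sum_{a\ne b}y_ay_b$, and for an array let $N$ be the sum over its columns.

**Definition 3** *The* lifted simplicial relaxation *maximizes*

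$$F=G(S)+\Gamma(\omega)-\mu\,[N(S)-N(W)]-\Lambda\,[N(Y)+R(\omega)]\tag{3}$$

*subject to $U,P,Q\ge0$ and $\|u_j\|+\|p_j\|+\|q_j\|=1$ for all $j$, where*

$$\Gamma(\omega)=t^2\,[G(V/t)-G(W/t)]-\tfrac14t(t+o),\qquad\Gamma(0)=0,$$

$$R(\omega)=\sum_j(t_j-t)^2+\sum_j(o_j-o)^2+\|AY-tc\|_2^2 .$$

We identify a hard assignment $X$ with the vertex $(X,0,0)$, where $F=f(X)$. If $G$ is a quadratic polynomial, then so is $F$. The constants are fixed by the data, and no limit is taken.

We record the properties of $F$ that the proofs use. It splits as

$$F=\Phi(S)+\Psi(\omega),\qquad\Phi=G-\mu N,\qquad\Psi=\Gamma+\mu N(W)-\Lambda[N(Y)+R].\tag{4}$$

The function $\Phi$ is strictly convex on soft assignments. Indeed, along a direction $D\ne0$ with zero column sums, its second derivative is at least $(2\mu-LKn)\|D\|_2^2>0$.

The functions $\Gamma$ and $\Psi$ are defined for all $\omega\ge0$ and are homogeneous of degree two. A partial derivative of $t^2G(V/t)$ has the form

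$$\tfrac{2t}{n}G+t\,\partial G-\tfrac tn\nabla G\cdot(V/t),$$

with $G$ and its derivatives evaluated at $V/t$. Since $\|V/t\|=n$, this is at most $3Lt$ in absolute value. The same holds for $W$, so

$$\Gamma\le2Lt^2,\qquad|\partial\Gamma|\le7Lt\quad\text{for every partial derivative}.\tag{5}$$

If $y\ge0$ has sum $\sigma$ and largest entry $m$, then

$$N(y)\ge\sigma(\sigma-m),\qquad N(y)\ge2m(\sigma-m).\tag{6}$$

Finally, a move $Y^*$ from $X$ to $Z$ is traced by three consecutive segments, each with $0\le\theta\le1$. Both penalties in (3) vanish on them, and

$$\begin{aligned}
F((1-\theta)X,\ \theta Y^*,\ 0)&=f(X)+\theta^2\,[f(Z)-f(X)-\tfrac12],\\
F(0,\ (1-\theta)Y^*,\ \theta Y^*)&=f(Z)-\tfrac14(2-\theta),\\
F(\theta Z,\ 0,\ (1-\theta)Y^*)&=f(Z)-\tfrac14(1-\theta)^2 .
\end{aligned}\tag{7}$$

An improving move therefore gives a strictly ascending path. The next two lemmas show that any profitable way of leaving a hard assignment is close to such a path. Write $h_X(W)$ for the total mass of $W$ outside the support of $X$.

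**Lemma 4** *Let $\omega\ge0$ satisfy $t=1$ and $N(Y)+R\le\varepsilon^2$.*

*(a) Each $y_j$ has a unique largest entry $m_j\ge1-2\varepsilon$. The arcs of these entries form a move $Y^*$. If $Z=(Y^*)^+$, then $\|V-Z\|\le\|Y-Y^*\|\le3n\varepsilon$.*

*(b) Let $X\ne Z$ be a hard assignment with $h=h_X(W)\le1/4$. Then $Y^*$ starts at $X$, and $\|q_j\|\le5\varepsilon+h$ for all $j$.*

**Proof** We have $|t_j-1|\le\varepsilon$, so (6) gives $t_j-m_j\le\varepsilon^2/(1-\varepsilon)\le\varepsilon$. Hence $m_j\ge1-2\varepsilon$, the largest entry is unique, and $\|y_j-y_j^*\|\le3\varepsilon$. Each entry of $AY^*-c$ is an integer of absolute value at most $3Ln\varepsilon+\varepsilon<1$, and therefore vanishes. Adding up entries with the same head cannot increase a distance. This proves (a).

For (b), let $e_j$ be the selected arc of column $j$, and take a column $i$ in which $X$ and $Z$ differ. The entry $q_{e_i,i}$ is counted in $W$ outside the support of $X$, so it is at most $h$. Thus $o_i\ge1-2\varepsilon-h$. The bound on $R$ gives $o_j\ge1-4\varepsilon-h$ for every $j$. Therefore

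$$\|q_j\|=t_j-o_j\le5\varepsilon+h,\qquad p_{e_j,j}\ge1-7\varepsilon-h>h.$$

The last inequality forces the tail of $e_j$ to be the label selected by $X$. ■

**Lemma 5** *Let $X$ be a hard assignment. Suppose that $\omega\ge0$ is nonzero, $h_X(W)=0$ and $\Psi(\omega)\ge0$. Then there is an improving move $Y^*$ from $X$ such that $\omega^*=(Y^*,0)$ satisfies $\Psi(\omega+\theta\omega^*)>\Psi(\omega)$ for all small $\theta>0$.*

**Proof** By homogeneity we may assume $t=1$. Since $N(W)=0$,

$$\Lambda[N(Y)+R]\le\Gamma\le2L,\tag{8}$$

so Lemma 4 applies. Also $\|W-X\|=\sum_j|t_j-1|\le n\varepsilon$. It follows that

$$\big|\Gamma-[f(Z)-f(X)-\tfrac14(1+o)]\big|\le4Ln\varepsilon=0.01 .$$

As $\Gamma\ge0$, we get $f(Z)>f(X)$. Integrality and $o\le1$ then give $\Gamma\ge0.49$. By Lemma 4(b), the move $Y^*$ starts at $X$ and

$$\|\omega-\omega^*\|\le\|Y-Y^*\|+2\|Q\|\le13n\varepsilon .$$

We now differentiate the terms of $\Psi$ at $\omega$ in the direction $\omega^*$. The term $N(W)$ remains zero. The derivative of $R$ is zero, because $R$ is a sum of squares of linear forms that vanish at $\omega^*$. The derivative of $N(Y)$ is $2\sum_j(t_j-m_j)$, which is at most $\frac32N(Y)$ by (6) and $m_j\ge\frac23$. Euler's identity and (5) give

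$$\nabla\Gamma\cdot\omega^*=2\Gamma+\nabla\Gamma\cdot(\omega^*-\omega)\ge2\Gamma-91Ln\varepsilon .$$

By (8), the derivative of $\Psi$ is at least $\Gamma/2-91/400>0$. ■

**Theorem 6** *For every move system, objective and extension, the local maxima of $F$ are exactly the stable hard assignments. All of them are strict.*

**Proof** We begin by showing that a stable $X$ is a strict local maximum. Consider a feasible point near $X$ and put $h=h_X(S)$. Then $\|S-X\|=2h$, and $N(S)\ge h$ by (6). Hence

$$\Phi(S)\le f(X)+2Lh-\mu h\le f(X)-2h .$$

Obtain $\omega'$ from $\omega$ by setting to zero all entries that are counted in $W$ outside the support of $X$. Then $\|\omega-\omega'\|\le h$. The partial derivatives of $\Psi$ tend to zero with $\omega$, so $\Psi(\omega)\le\Psi(\omega')+h$ sufficiently near $X$. Thus

$$F\le f(X)-h+\Psi(\omega').$$

Since $X$ is stable, Lemma 5 gives $\Psi(\omega')<0$ unless $\omega'=0$. So $F<f(X)$ unless $h=0$ and $\omega'=0$, that is, unless the point is $X$.

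For the converse, let $(U,\omega)$ be a local maximum. Each $u_j$ has at most one nonzero entry. Otherwise mass could be shifted in both directions between two such entries with $\omega$ fixed, and $F$ would be strictly convex along this line by (4).

If $\omega=0$, the point is therefore a hard assignment. It is stable by the first line of (7).

Suppose that $\omega\ne0$. The feasible path $(U+\theta W,(1-\theta)\omega)$ keeps $S$ fixed, and along it $F=\Phi(S)+(1-\theta)^2\Psi(\omega)$. Local optimality gives

$$\Psi(\omega)\ge0.\tag{9}$$

We derive a contradiction in each of two cases.

*Case 1: $t_j<1$ for all $j$.* There is a hard assignment $X$ with $u_j=(1-t_j)x_j$. Replace $\omega$ by $(1+\theta)\omega$ and $u_j$ by $(1-(1+\theta)t_j)x_j$. This is feasible for small $\theta$ of either sign, and the objective becomes

$$\Phi(S+\theta D)+(1+\theta)^2\Psi(\omega),\qquad d_j=w_j-t_jx_j .$$

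By (9), this is strictly convex in $\theta$ unless $D=0$. Hence $D=0$, which means $h_X(W)=0$. Take $\omega^*$ from Lemma 5. For small $\theta>0$ the point $(U-\theta X,\omega+\theta\omega^*)$ is feasible, has the same $S$, and has a larger $\Psi$. This contradicts local optimality.

*Case 2: $t_i=1$ for some $i$.* By (5), (9) and $N(W)\le n$, we have $\Lambda R\le2L+\mu n\le2\mu n$. Thus $R\le\eta^2$ with $\eta=1/(50\mu n)$. Consequently

$$1-t\le\eta,\qquad\|u_j\|\le2\eta,\qquad\|S-W/t\|\le2n(1-t)\le2n\eta .$$

If $P=0$, then $W=V=Y^+$. In that case $\Gamma=-t^2/4$ and $N(W)\le N(Y)$, contrary to (9). So $o>0$.

Now move to $(U,(1-\theta)P,Q+\theta P)$. The arrays $Y,V$ and the numbers $t_j$ do not change. Each $o_j$ is multiplied by $1-\theta$, so $R$ does not increase. Both $S$ and $W$ change by $\theta D$, where $D=P^+-P^-$ has zero column sums and $\|D\|\le2no$. The remaining terms of (3) have the following derivatives at $\theta=0$.

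- The term $-t(t+o)/4$ contributes $to/4\ge o/8$.
- The terms containing $G$ contribute $[\nabla G(S)-t\nabla G(W/t)]\cdot D$. Each entry of the bracket is at most $2Ln\eta+L\eta$ in absolute value. The contribution is therefore at least $-6Ln^2\eta o\ge-\mu n\eta o$.
- The term $-\mu[N(S)-N(W)]$ contributes $2\mu\sum_ju_j\cdot d_j\ge-2\mu\sum_j\|u_j\|o_j\ge-4\mu n\eta o$.

The total is at least $o(\frac18-\frac1{10})>0$, again a contradiction. ■

Two problems with the same local optima may still differ in how far one must descend to pass from one optimum to another. This information is the barrier tree of the landscape (Flamm et al., 2002), and the relaxation preserves it too. Let $\mathcal H_\ell$ be the undirected graph on the hard assignments with $f\ge\ell$, in which two assignments are adjacent if a move leads from one to the other.

**Theorem 7** *Let $\ell\ge\min f$ be an integer, and let $\Omega_\ell$ be the set of feasible points with $F>\ell-\frac34$. Every connected component of $\Omega_\ell$ contains a vertex of $\mathcal H_\ell$. Two vertices lie in the same component of $\Omega_\ell$ if and only if they lie in the same component of $\mathcal H_\ell$.*

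**Proof** A component of $\Omega_\ell$ is open in the feasible set, and $F=\ell-\frac34$ on its relative boundary. So it contains a local maximum of $F$, which is a hard assignment by Theorem 6. By (7), adjacent vertices of $\mathcal H_\ell$ are joined by a path on which $F\ge\ell-\frac12$.

It remains to show that $\Omega_\ell$ does not join different components of $\mathcal H_\ell$. Write $N(S)-N(W)=N(U)+2E$, where $E=\sum_j\sum_{a\ne b}u_{a,j}w_{b,j}\ge0$. On $\Omega_\ell$ we have $F>-L-1$ and $G(S)+\Gamma\le3L$. Therefore

$$N(U)+2E+N(Y)+R\le5L/\mu=\varepsilon^4 .\tag{10}$$

If $t\ge\varepsilon$, Lemma 4 applies to $\omega/t$ and defines a hard assignment $Z$ with $\|V/t-Z\|\le3n\varepsilon$.

If $t\le1-\varepsilon$, then $\|u_j\|\ge\varepsilon-\varepsilon^2\ge\varepsilon/2$. By (6) and (10), the entries of $U$ other than a largest one in each column sum to at most $2\varepsilon^3$. So the largest entries are unique and at least $\varepsilon/4$. They define a hard assignment $X$. From $E\ge\frac\varepsilon4h_X(W)$ we get $h_X(W)\le2\varepsilon^3$, and hence $\|S-X\|\le8\varepsilon^3$.

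Call $X$ a *candidate* of the point when $t<1-\varepsilon$, and call $Z$ a candidate when $t>\varepsilon$. Using $F\le G(S)+\Gamma$, we obtain the following bounds.

- If $t\le\varepsilon$, then $F\le f(X)+8L\varepsilon^3+2L\varepsilon^2$.
- If $t\ge1-\varepsilon$, then $\|S-W/t\|\le2n\varepsilon$. So $F\le f(Z)+5Ln\varepsilon+2L(1-t^2)\le f(Z)+7Ln\varepsilon$.
- Otherwise $h_X(W/t)\le2\varepsilon^2$ and $\|W/t-X\|\le n\varepsilon+4\varepsilon^2$. So $F\le(1-t^2)f(X)+t^2f(Z)+6Ln\varepsilon$. By Lemma 4(b), either $X=Z$ or a move leads from $X$ to $Z$.

All three error terms are below $\frac14$. Hence every point of $\Omega_\ell$ has a candidate in $\mathcal H_\ell$, and if it has two, they lie in the same component. This assigns a component of $\mathcal H_\ell$ to each point.

A candidate remains a candidate at all nearby points, since it is defined by strict inequalities and unique largest entries. The assigned component is therefore locally constant, and so constant on each component of $\Omega_\ell$. The only candidate of a hard assignment is the assignment itself, which completes the proof. ■

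We can now say which notions of stability have an exact quadratic relaxation. Consider a family of clustering instances whose integer objective $f$ is computable in polynomial time, with $J$ bounded by the input length. Prescribe for each instance a set $\mathcal A$ of hard assignments.

Call these sets *realizable* if one can compute in polynomial time a rational quadratic $F$ on a product of simplices, and an injective map $v$ from hard assignments to its vertices, such that $F(v(X))=f(X)$ and the local maxima of $F$ are exactly $v(\mathcal A)$.

**Theorem 8** *The sets $\mathcal A$ are realizable if and only if each contains all global maximizers of $f$ and deciding $X\in\mathcal A$ is in coNP.*

**Proof** Assume the two conditions. Choose a polynomially bounded $d$ with $|f|<2^{d-1}$, and a NAND circuit that computes the $d$ binary digits of $f(X)+2^{d-1}$. For each gate add two columns, each with two labels and all four arcs, to hold the values $z_3,z_4$ in (2). Define

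$$\tilde f=\sum_{i<d}2^i(\text{output digit }i)-2^{d-1}-2^d\sum_{\rm gates}(z_1+z_2+2z_3-z_4-2)^2 .$$

For each $X$, exactly one setting of the new columns satisfies all gate equations. Call the resulting assignment $v(X)$. Then $\tilde f(v(X))=f(X)$, and every other setting has $\tilde f<-2^{d-1}$.

Permit a move that takes the objects from $X$ to $Z$, and changes the new columns arbitrarily, whenever $Z=X$ or $X\notin\mathcal A$. This relation is in NP, so it has a move system of polynomial size.

An assignment that violates a gate equation is improved by repairing the gates. If $X\notin\mathcal A$, then $X$ is not a global maximizer, so $v(X)$ has an improving move. If $X\in\mathcal A$, then $v(X)$ has none. The stable assignments are thus $v(\mathcal A)$. Apply Theorem 6 with the quadratic extension $G=\tilde f$. All constants have polynomial bit length.

Conversely, suppose the sets are realizable. A global maximum of $F$ is a local one, so $\max F=\max f$. Thus $v$ maps every global maximizer of $f$ to a local maximum of $F$, and that maximizer lies in $\mathcal A$.

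Near a vertex $v(X)$, use the entries $z\ge0$ that vanish at the vertex as coordinates, and write $F=f(X)+g^\top z+z^\top Hz$. The vertex fails to be a local maximum if some $g_i>0$. It also fails if some $z\ge0$ supported on $\{i:g_i=0\}$ has $z^\top Hz\ge1$. If neither occurs, it is a local maximum: near zero, the negative linear terms dominate all quadratic terms involving their variables, and the remaining form is nonpositive.

Deciding whether a rational quadratic reaches a given rational value on a rational polyhedron is in NP (Vavasis, 1990). Hence $X\notin\mathcal A$ is in NP. ■

### 3.1 Staying on the original simplex

The enlargement of the simplices cannot be avoided if the objective is to remain quadratic.

**Proposition 9** *There is a graph clustering instance with $J=5$ and $K=2$ such that, for every $r\ge2$, no quadratic on $(\Delta^{K-1})^J$ that agrees with the objective on hard assignments has exactly the $r$-spin-stable assignments as its local maxima.*

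**Proof** Index the objects modulo $5$. Let $b_{i,i}=0$, $b_{i,i\pm1}=3$ and $b_{i,i\pm2}=-2$. The objective depends on the smaller cluster. It is $10$ if that cluster is empty, $6$ for a single object, $14$ for two consecutive objects, and $-6$ for any other pair.

Parametrize the feasible set by $s\in[0,1]^5$. Along an edge from $X$ to $Z$ in direction $i$, the quadratic equals

$$(1-\theta)f(X)+\theta f(Z)+\lambda_i\theta(1-\theta),$$

where $-\lambda_i$ is its coefficient of $s_i^2$. The cluster $\{i+1,i+2\}$ gives a global optimum, which must be a local maximum. Adding $i$ to it keeps the value $14$, so $\lambda_i\le0$. At $s=0$ all five slopes are then $-4+\lambda_i<0$. This point is a strict local maximum, but it is not $2$-spin-stable. ■

The original simplex does suffice if we give up smoothness. For a soft assignment $S$ and a set $T$ of $r$ objects, consider random hard assignments $Z$ with mean $S$. The columns in $T$ may have any joint distribution, and each other column is independent of all the rest. Let $M_T(S)$ be the largest possible value of $\mathbb Ef(Z)$, and put

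$$F_r(S)=\max_{|T|=r}M_T(S).$$

Retaining the dependence within a block is an idea from structured mean field theory (Saul and Jordan, 1996). For graph clustering with zero diagonal, $F_1(S)=\operatorname{trace}[SBS^\top]$. The next theorem uses the strict notion of optimum adopted by Mørup and Hansen.

**Theorem 10** *Let $f$ be any real objective and let $1\le r\le J$. The strict local maxima of $F_r$ on $(\Delta^{K-1})^J$ are exactly the hard assignments for which every change of between $1$ and $r$ columns strictly decreases $f$.*

**Proof** Let $X$ be such an assignment. Let $\gamma>0$ be the least of these decreases, and let $\kappa=\max f-\min f$. Write $h_j$ for the mass of $s_j$ outside $x_j$, and put $h=\sum_jh_j$.

For any $T$ and any admissible distribution, $Z\ne X$ has probability at least $h/J$. If more than $r$ columns change, then at least two change, one of them outside $T$. By independence this has probability at most $h^2$. Hence

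$$F_r(S)\le f(X)-\gamma h/J+(\gamma+\kappa)h^2<f(X)$$

for small $h>0$.

Conversely, let $S$ be a strict local maximum and let $T$ attain $F_r(S)$. Then $S$ is a strict local maximum of $M_T$. In each column outside $T$, the function $M_T$ is a maximum of affine functions and hence convex. These columns must therefore be hard.

Let $Z$ be a hard assignment that agrees with $S$ outside $T$. Mixing an optimal distribution with the point mass at $Z$ gives

$$M_T((1-\theta)S+\theta Z)\ge(1-\theta)M_T(S)+\theta f(Z).\tag{11}$$

The best such $Z$ has $f(Z)\ge M_T(S)$, so strictness forces $S=Z$. Thus $S$ is hard, and every $T$ attains $F_r(S)$. Now (11) shows that every change of between $1$ and $r$ columns decreases $f$. ■

Evaluating $F_r$ from its definition involves $\binom Jr$ linear programs in $K^r$ variables. The next two sections show that the lifted relaxation has no such dependence on $r$.

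## 4. Point clustering with collective moves

Multiply the pairwise objective by $J!$ to make it integer-valued, and let $\beta=\max(1,\max_{i,j}|b_{i,j}|)$. Put $\rho(\nu)=1/\nu$ for $\nu\ge1$ and $\rho(\nu)=3-3\nu+\nu^2$ for $0\le\nu\le1$. This function is $C^2$, and $|\rho|,|\rho'|,|\rho''|\le3$. Hence

$$G(S)=J!\sum_k\rho(\nu_k)\,(SBS^\top)_{k,k}$$

is an extension, where only the object columns enter. For the move system (1), the product rule shows that $L=21\beta n^2J!$ is admissible, with $n=J+r\le2J$.

The value and gradient of $F$ require those of $G$ at the three points $S$, $V/t$ and $W/t$. All other terms take $O(K^2J)$ operations. Theorems 6 and 7 give the following.

**Corollary 11** *For every $1\le r\le J$, pairwise clustering has a relaxation to a product of simplices whose local maxima are exactly the $r$-spin-stable assignments, and which preserves the barriers between them. Its constants have polynomial bit length. A gradient costs $O(KJ^2)$ arithmetic operations in general, and $O(KJd+K^2J)$ for K-means in $\mathbb R^d$.*

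The matrix $B$ need not be positive semidefinite. For $r=1$ the corollary removes the false optimum of Section 2.

## 5. Graph clustering with collective moves

For graph clustering take $G(S)=\operatorname{trace}[SBS^\top]$. For the move system (1) we may use $L=\beta n^2$.

**Corollary 12** *For every $1\le r\le J$, graph clustering has a quadratic relaxation in $O(K^2J)$ variables, with simplex constraints only, whose local maxima are exactly the $r$-spin-stable assignments, and which preserves the barriers between them. Its coefficients are bounded by a polynomial in $J$ and $\beta$ that does not depend on $r$. If $B$ is a matrix with $m$ nonzero entries plus a term of rank one, as for modularity, a gradient costs $O(Km+K^2J)$ operations.*

The cost exceeds that of the single-object relaxation by a constant factor and the term $K^2J$, even when each assignment has exponentially many neighbors. Other moves change only the bit columns and the system $AY=c$, together with the constants derived from them. Examples are merging two communities, splitting a community in an arbitrary way, and relocating any connected set of vertices. Each can be verified in polynomial time, so each has an exact quadratic relaxation of polynomial size, as does their union.

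## 6. Discussion

Exact relaxation to simplices extends from moves of one object to all efficiently verifiable moves. The relaxation retains the stable assignments and the barriers between them, and Theorem 8 shows that efficiently constructible quadratic relaxations can express no further notions of stability.

These results concern the landscape, and we make no claim about the performance of gradient ascent on it. The constants are large, and every hard assignment is a Karush–Kuhn–Tucker point of $F$, so improving moves appear only at second order. Some difficulty of this kind is unavoidable unless P = NP. Deciding whether a cut can be improved by moving at most $r$ vertices is NP-hard when $r$ is part of the input (Garvardt et al., 2024), so no efficiently computable first-order test can decide stability. Whether the curvature of $F$ is a useful guide to collective moves on practical data remains to be tested.

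## References

A. A. Ahmadi and J. Zhang. On the complexity of finding a local minimizer of a quadratic function over a polytope. *Mathematical Programming*, 195:783–792, 2022.

D. Banerjee, S. Mahapatra, and K. N. Chaudhury. Local-minima-preserving continuous relaxation of Ising problems. In *ICML*, 2026. arXiv:2606.30333.

I. M. Bomze. Evolution towards the maximum clique. *Journal of Global Optimization*, 10:143–164, 1997.

S. Butenko, M. Makovenko, and M. Pardalos. A hierarchy of standard polynomial programming formulations for the maximum clique problem. *SIAM Journal on Optimization*, 32(3), 2022.

C. Flamm, I. L. Hofacker, P. F. Stadler, and M. T. Wolfinger. Barrier trees of degenerate landscapes. *Zeitschrift für Physikalische Chemie*, 216:155–173, 2002.

J. Garvardt, N. Grüttemeier, C. Komusiewicz, and N. Morawietz. Parameterized local search for Max $c$-Cut. arXiv:2409.13380, 2024.

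B. D. Haeffele and R. Vidal. Global optimality in tensor factorization, deep learning, and beyond. arXiv:1506.07540, 2015.

J. Lee, A. B. Magann, H. A. Rabitz, and C. Arenz. Progress toward favorable landscapes in quantum combinatorial optimization. *Physical Review A*, 104:032401, 2021.

M. Li, M. R. Metel, and A. Takeda. Modified K-means algorithm with local optimality guarantees. In *ICML*, 2025. arXiv:2506.06990.

W. Lyu, X. Xiao, and Y. Jia. Two-point local optimality in $k$-means via boundary-point screening. arXiv:2610.06182, 2026.

M.-A. Miri, B. Emami, and P. Wang. Standard quadratic formulations of many NP problems: A simplex-based compilation framework for combinatorial optimization. arXiv:2610.01911, 2026.

M. Mørup and L. K. Hansen. An exact relaxation of the hard assignment problem in clustering. Manuscript, DTU Informatics.

T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17:533–540, 1965.

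K. G. Murty and S. N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Mathematical Programming*, 39(2):117–129, 1987.

L. K. Saul and M. I. Jordan. Exploiting tractable substructures in intractable networks. In *Advances in Neural Information Processing Systems 8*, 1996.

M. Telgarsky and A. Vattani. Hartigan's method: k-means clustering without Voronoi. In *AISTATS*, 2010.

S. A. Vavasis. Quadratic programming is in NP. *Information Processing Letters*, 36(2):73–77, 1990.
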